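\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\R}{\mathbb{R}}

\title{Three Banks of Oscillators Realize the Transfer Function of a Generic Stable Linear Quantum Stochastic System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a pure cascade realization of a linear quantum stochastic system with $n$ degrees of freedom, the signal passes through $n$ oscillators in succession. This paper asks how far such a cascade can be parallelized. We consider feedback-free networks in which banks of independent, stable, one-port oscillators alternate with ideal static networks. Spare fields are allowed, provided that they decouple exactly from the signal. It is shown that every stable system with simple poles is realized by three banks of $n$ oscillators. For generic stable systems with $n\geq3$, the least number of banks is three if there are at least two pairs of nonreal poles, and two otherwise. For an arbitrary stable system it lies between $\nu$ and $\max\{3,2\nu\}$, where $\nu$ is the largest pole order, the orders of real poles being halved and rounded up. Both bounds are attained. The constructions use squeezing, and this cannot be avoided. With passive components alone, every stable passive system with one field needs more than $\pi^{-2}\ln n$ banks, an explicit family attains this order, and a nonempty open set of such systems needs $n$ banks.
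\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear quantum stochastic systems model optical cavities, parametric amplifiers and networks of such devices driven by travelling fields \cite{JNP08,GJN10}. When one of them is designed as a coherent controller or a filter, the outcome is usually a transfer function, which must then be built from simple components.

A general synthesis method, using one-mode oscillators with direct interaction Hamiltonians between them, was given in \cite{NJD09}. For the transfer function of a completely passive system the interactions are unnecessary, and a pure cascade suffices \cite{Pet11,Nurd10b}. Nurdin, Grivopoulos and Petersen \cite{NGP16} extended this to active systems with a generic drift matrix, by means of a symplectic Schur decomposition. Infinite cascades for systems with delays were studied in \cite{THM18}. There are also realizations that place the oscillators side by side, but these couple the oscillators through feedback \cite{Nurd10a,GP15,GNP16} or through direct interactions \cite{GZ15}. To our knowledge, all general constructions that avoid both send the signal through at least $n$ oscillators in succession, where $n$ is the number of degrees of freedom.

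A classical filter with simple poles has a parallel form as well as a cascade form: the input is copied to one section for each partial fraction, and the outputs are added. A quantum field cannot be copied without adding noise. It is therefore natural to ask whether the cascade of \cite{NGP16} has any parallel counterpart. \emph{Without feedback and without direct interactions, how many successive layers of oscillators are needed to realize a transfer function exactly?}

We call this number the depth. Only layers of oscillators are counted. The static networks between them are ideal and unrestricted, and may contain squeezers. Spare fields may be used if they do not reach the signal outputs. For stable systems, the contributions of this paper are as follows.
\begin{enumerate}
\item If the poles are simple, the depth is at most three, independently of $n$. The realization is explicit and uses $3n$ oscillators (Theorem \ref{thm:three}).
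\item For $n\geq3$ and any fixed number of fields, the generic depth is three when there are at least two pairs of nonreal poles, and two otherwise (Theorem \ref{thm:generic}).
\item In general, the depth lies between $\nu$ and $\max\{3,2\nu\}$. Here $\nu$ is the least integer such that nonreal poles have order at most $\nu$ and real poles have order at most $2\nu$. Both bounds are sharp for every $\nu$ (Theorem \ref{thm:general}).
\item If only passive components are allowed, bounded depth is impossible. Among passive systems with one field and $n$ degrees of freedom, the smallest passive depth has order $\log n$, while the value $n$ occurs on a nonempty open set (Theorem \ref{thm:passive}).
\end{enumerate}
Thus squeezing can reduce the depth from $n$ to at most three even when the system to be realized is passive. The first three results rest on a matrix completion criterion. The fourth borrows from quantum query complexity, namely the Hilbert matrix adversary argument of H{\o}yer, Neerbek and Shi \cite{HNS02}, the Gram matrix description of algorithms in \cite{BSS03}, and the use of cyclic symmetry in \cite{FGGS99}.

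Section \ref{sec:prelim} fixes the notation and defines the networks. Section \ref{sec:criterion} derives the completion criterion, and Section \ref{sec:depth} applies it. Section \ref{sec:passive} treats passive networks, and Section \ref{sec:conclusion} concludes. Two proofs are deferred to the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$, and use $^*$, $^\top$ and $^\dagger$ for the conjugate, transpose and conjugate transpose. The positive semidefinite order is denoted by $\preceq$. Let
$$
\J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \J_n=I_n\otimes\J,\qquad \omega(x,y)=x^\top\J_ny .
$$
The form $\omega$ is used in every even dimension and is extended bilinearly to complex vectors. For $X\in\R^{2r\times2n}$ put $X^\sharp=\J_n^{-1}X^\top\J_r$, so that $\omega(Xx,y)=\omega(x,X^\sharp y)$. Put also $\omega_X(x,y)=\omega(Xx,Xy)$. The matrix $\Sigma=\diag(1,-1,\ldots,1,-1)$ satisfies $\omega_{\Sigma X}=-\omega_X$. We use three standard facts.
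\begin{description}
\item[(F1)] If $P=P^\sharp$, then $P=Y^\sharp Y$ for a real square matrix $Y$. This is the congruence normal form of the skew-symmetric matrix $\J_nP$.
\item[(F2)] If $X^\sharp X=I$, then $X$ consists of the leading columns of a symplectic matrix.
\item[(F3)] If $F$ is $2\times2$, then $F+F^\sharp=(\operatorname{tr}F)I$.
\end{description}

\subsection{Stable linear quantum stochastic systems}

A system $G=(A,B,C,D)$ with $n$ degrees of freedom and $m$ fields has the quadrature form
$$
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
$$
where $x=(q_1,p_1,\ldots,q_n,p_n)^\top$ and $w,y$ have $2m$ components. The physical realizability conditions \cite{JNP08,GJN10} read
\begin{equation}
A+A^\sharp+C^\sharp C=0,\qquad B=-C^\sharp D,\qquad D^\sharp D=I,
\label{eq:pr}
\end{equation}
and are assumed throughout. The transfer function is
$$
\Xi_G(s)=\big(I-C(sI-A)^{-1}C^\sharp\big)D .
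$$
We call $G$ \emph{stable} if its drift matrix $A$ is Hurwitz. By (F1), every Hurwitz matrix of size $2n$ is the drift matrix of a system with $n$ fields. For a stable system, integrating the derivatives of $e^{A^\sharp t}e^{At}$ and $e^{At}e^{A^\sharp t}$ gives
\begin{equation}
\int_0^\infty e^{A^\sharp t}C^\sharp Ce^{At}\,dt=\int_0^\infty e^{At}C^\sharp Ce^{A^\sharp t}\,dt=I .
\label{eq:gram}
\end{equation}
Hence a stable system is observable and controllable. The order of a pole of $\Xi_G$ is therefore the size of the largest Jordan block of $A$ at that eigenvalue.

\begin{definition}
Let $\mu_A(s)=\prod(s-\lambda)(s-\lambda^*)$, the product being over the distinct eigenvalues of $A$ with $\Im\lambda\geq0$. The pole index $\nu(A)$ is the least $\nu$ such that $\mu_A(A)^\nu=0$.
\end{definition}

Thus $\nu(A)\leq\nu$ means that Jordan blocks have size at most $\nu$ at nonreal eigenvalues and at most $2\nu$ at real ones. We have $1\leq\nu(A)\leq n$, and $\nu(A)=1$ if all poles are simple. Since $A^\sharp$ is similar to $A$, it has the same $\mu_A$ and the same index.

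\subsection{Realization by banks of oscillators}

For a Hurwitz $2\times2$ matrix $F$ and $\gamma=-\operatorname{tr}F$, the system $(F,-\sqrt\gamma I,\sqrt\gamma I,I)$ satisfies (\ref{eq:pr}). It is a one-port cavity, possibly detuned and possibly containing a degenerate parametric amplifier below threshold.

A \emph{bank matrix} is a real block diagonal matrix $F$ with $r\geq0$ Hurwitz blocks of size $2\times2$. By (F3), $\Gamma=-(F+F^\sharp)$ is block diagonal with positive scalar blocks. The corresponding \emph{bank} on $M\geq r$ fields places one oscillator on each of the first $r$ fields and leaves the others unchanged:
$$
\Xi_F(s)=\diag\big(I-\Gamma^{1/2}(sI-F)^{-1}\Gamma^{1/2},\ I_{2(M-r)}\big).
$$

\begin{definition}
\label{def:depth}
A network of depth $d$ is a product
$$
\mathcal N(s)=S_d\,\Xi_{F_d}(s)\,S_{d-1}\cdots S_1\,\Xi_{F_1}(s)\,S_0
$$
of banks and constant symplectic matrices $S_k$. It realizes $G$ if $\mathcal N=\diag(\Xi_G,\Xi')$ for some $\Xi'$, which is absent when $M=m$. The least depth of a network realizing $G$ is denoted by $d(G)$.
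\end{definition}

The matrices $S_k$ describe static networks of beam splitters, phase shifters and ideal squeezers, as in \cite{GJN10,GP15}. The last $M-m$ fields are the spare fields. Because $\mathcal N$ is block diagonal, they add no noise to the signal, whatever their state. Empty banks are allowed, so a network can always be padded to a larger depth.

\section{A completion criterion for layered matrices}
\label{sec:criterion}

This section reduces the existence of a network with given banks to linear algebra. A matrix is called \emph{layered}, with layers $F_1,\ldots,F_d$, if it is block lower triangular and its diagonal blocks are the bank matrices $F_1,\ldots,F_d$.

\begin{lemma}
\label{lem:dilation}
A stable system $G$ is realized by a network with banks $F_1,\ldots,F_d$ if and only if there are a layered matrix $\tilde A$ with these layers and a real matrix $X$ such that
\begin{equation}
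X^\sharp X=I,\qquad \tilde AX=XA,\qquad \tilde A^\sharp X=XA^\sharp .
\label{eq:dilation}
\end{equation}
If the banks contain $N$ oscillators in total, then $N\geq n$, and $N-n$ spare fields suffice.
\end{lemma}

\begin{proof}
Assume (\ref{eq:dilation}), and complete $X$ to a symplectic matrix $T$. The range of $X$ is invariant under $\tilde A$ and $\tilde A^\sharp$, so its symplectic complement is invariant under $\tilde A$. Hence $T^{-1}\tilde AT=\diag(A,A')$. By (F1), choose a square $C'$ with $(C')^\sharp C'=-A'-(A')^\sharp$, and put
$$
\tilde C=\diag(C,C')T^{-1},\qquad \tilde D=\diag(D,I).
$$
The system $(\tilde A,-\tilde C^\sharp\tilde D,\tilde C,\tilde D)$ satisfies (\ref{eq:pr}) and has $m+N-n$ fields. Its transfer function has the form $\diag(\Xi_G,\Xi')$.

Partition $\tilde C=[C_1\ \cdots\ C_d]$ according to the layers. The blocks of the identity $\tilde A+\tilde A^\sharp=-\tilde C^\sharp\tilde C$ give
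$$
\tilde A_{kl}=-C_k^\sharp C_l\quad(k>l),\qquad C_k^\sharp C_k=-(F_k+F_k^\sharp)=\Gamma_k .
$$
The first equation says that the system is $\tilde D$ followed by the series connection of the systems $(F_k,-C_k^\sharp,C_k,I)$. By the second equation and (F2), $C_k\Gamma_k^{-1/2}$ extends to a symplectic matrix $R_k$. The $k$th system then has transfer function $R_k\Xi_{F_k}R_k^{-1}$. This is the required network.

Conversely, suppose that a network realizes $G$. Moving its static factors to the input by conjugation, we obtain a stable system $(\tilde A,-\tilde C^\sharp\tilde D,\tilde C,\tilde D)$ in which $\tilde A$ has layers $F_1,\ldots,F_d$. Let $E$ be the inclusion of the first $2m$ field coordinates. The matrix $\tilde D=\mathcal N(\infty)$ is block diagonal with first block $D$, so
$$
\tilde Ce^{\tilde At}\tilde C^\sharp E=ECe^{At}C^\sharp .
$$
Define $X=\int_0^\infty e^{\tilde A^\sharp t}\tilde C^\sharp ECe^{At}\,dt$. The last identity and (\ref{eq:gram}) for the network give
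$$
Xe^{A\tau}C^\sharp=e^{\tilde A\tau}\tilde C^\sharp E\qquad(\tau\geq0).
$$
The columns of the matrices $e^{A\tau}C^\sharp$ span $\R^{2n}$. Setting $\tau=0$, differentiating in $\tau$, and multiplying by $\tilde C$ therefore yield, respectively,
$$
XC^\sharp=\tilde C^\sharp E,\qquad XA=\tilde AX,\qquad \tilde CX=EC .
$$
It follows from (\ref{eq:gram}) that $X^\sharp X=\int_0^\infty e^{A^\sharp t}C^\sharp E^\sharp\tilde Ce^{\tilde At}X\,dt=I$. Finally,
$$
\tilde A^\sharp X=-\tilde AX-\tilde C^\sharp\tilde CX=-X(A+C^\sharp C)=XA^\sharp .
$$
Since $X$ is injective, $N\geq n$.
\end{proof}

\begin{remark}
Taking $X=I$ shows that a stable pure cascade of $n$ oscillators is a network of depth $n$. In the other direction, a layered matrix is lower $2\times2$ block triangular. The system constructed above is thus a pure cascade of the kind considered in \cite{NGP16}, in which oscillators of the same layer do not drive one another. In that description the matrices $R_k$ are absorbed into the coupling operators.
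\end{remark}

The off-diagonal blocks of $\tilde A$ must satisfy two sets of linear equations in (\ref{eq:dilation}). The next result shows that it is enough to solve each set separately. An intersection over an empty index set is understood to be $\R^{2n}$.

\begin{theorem}[Completion criterion]
\label{thm:criterion}
A stable system $G$ is realized by a network with banks $F_1,\ldots,F_d$ if and only if there are real matrices $X_1,\ldots,X_d$ such that
\begin{description}
\item[(i)] $\sum_kX_k^\sharp X_k=I$, that is, $\sum_k\omega_{X_k}=\omega$;
\item[(ii)] $X_kA-F_kX_k$ vanishes on $\bigcap_{l<k}\ker X_l$, for every $k$;
\item[(iii)] $X_kA^\sharp-F_k^\sharp X_k$ vanishes on $\bigcap_{l>k}\ker X_l$, for every $k$.
\end{description}
\end{theorem}

\begin{proof}
For necessity, let the $X_k$ be the block rows of the matrix $X$ in (\ref{eq:dilation}).

For sufficiency, stack the $X_k$ into a matrix $X$ and let $F=\diag(F_1,\ldots,F_d)$. A linear map that vanishes on the common kernel of some of the $X_l$ is a sum of left multiples of them. So (ii) and (iii) provide strictly block lower triangular matrices $U$ and $W$ with
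$$
(F+U)X=XA,\qquad X^\sharp(F+W)=AX^\sharp .
$$
By (i), both $X^\sharp(F+U)X$ and $X^\sharp(F+W)X$ equal $A$. Hence $X^\sharp(U-W)X=0$.

The matrix $X$ has full column rank. Let $P$ select those rows of $X$ that are not combinations of earlier rows, and put $L=(PX)^{-1}P$. Then $LX=I$. Moreover $XL$ is lower triangular, because each row of $X$ is a combination of selected rows at or above it. Consequently
\begin{equation}
\tilde A=F+W+(U-W)XL
\label{eq:completion}
\end{equation}
is layered with layers $F_1,\ldots,F_d$. It satisfies $\tilde AX=(F+U)X=XA$ and $X^\sharp\tilde A=X^\sharp(F+W)=AX^\sharp$. Lemma \ref{lem:dilation} now applies.
\end{proof}

\section{The depth of stable linear quantum stochastic systems}
\label{sec:depth}

We begin with the main construction. Observe that a real operator on a $k$-dimensional space that is annihilated by $\mu_A$, with $A$ Hurwitz, has real Jordan blocks of sizes one and two only. After adjoining the scalar block $-1$ if $k$ is odd, it is similar to a bank matrix with $\lceil k/2\rceil$ oscillators.

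\begin{theorem}
\label{thm:three}
Let $G$ be stable with $\nu(A)=1$, as is the case if $\Xi_G$ has simple poles. Then $G$ is realized by three banks of $n$ oscillators, with $2n$ spare fields. The middle bank can be prescribed arbitrarily.
\end{theorem}

\begin{proof}
Choose an invertible matrix $X_1$, not necessarily symplectic, such that $F=X_1AX_1^{-1}$ is a bank matrix. Put
$$
F_1=F_3=F,\qquad X_3=(X_1^\sharp)^{-1},
$$
and let $F_2$ be any bank matrix of size $2n$. By (F1) there is a square $X_2$ with
$$
X_2^\sharp X_2=I-X_1^\sharp X_1-X_3^\sharp X_3 .
$$
This is condition (i) of Theorem \ref{thm:criterion}. Condition (ii) holds for $k=1$ because $X_1A=FX_1$, and is vacuous for $k>1$ because $X_1$ is injective. Likewise (iii) holds for $k=3$ because $X_3A^\sharp=F^\sharp X_3$, and is vacuous for $k<3$.
\end{proof}

The outer banks depend only on the Jordan form of $A$, and the middle bank may consist of identical empty cavities. All remaining information about $\Xi_G$ resides in the static networks, which are computed from (\ref{eq:completion}) and the proof of Lemma \ref{lem:dilation}. Combining this with the decomposition of \cite{NGP16} gives a trade-off between depth and the number of fields.

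\begin{corollary}
\label{cor:tradeoff}
Let $G$ be stable with $\nu(A)=1$, and suppose that $A$ is symplectically similar to a lower $2\times2$ block triangular matrix. For $1\leq r\leq n$, there is a realization of depth $3\lceil n/r\rceil$ on $m+2r$ fields. Every realization on $m+2r$ fields has depth at least $n/(m+2r)$.
\end{corollary}

\begin{proof}
As in Lemma \ref{lem:dilation}, the triangular form expresses $\Xi_G$ as a product of $\lceil n/r\rceil$ transfer functions of systems with at most $r$ degrees of freedom. Their drift matrices are annihilated by $\mu_A$, so they have pole index one. Realize each by Theorem \ref{thm:three}. The same $2r$ spare fields serve for all of them, since products of block diagonal matrices are block diagonal. For the lower bound, a realization needs at least $n$ oscillators, and a bank has at most one per field.
\end{proof}

We next determine when two banks suffice for a generic system. Let $\mathcal S_{n,m}$ be the set of pairs $(A,C)$ with $A$ Hurwitz and $A+A^\sharp+C^\sharp C=0$. A property is \emph{generic} if it holds on a relatively open and dense subset of $\mathcal S_{n,m}$. If $A$ has distinct eigenvalues $\lambda_1,\ldots,\lambda_{2n}$, with eigenvectors $v_i$, put
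$$
\Omega_{ij}=\omega(v_i,v_j),\qquad \Theta=\Omega^{-1},\qquad
\Delta_{ijkl}=\Theta_{ik}\Omega_{kj}+\Theta_{il}\Omega_{lj}.
$$
The following lemma is proved in Appendix \ref{app:generic}.

\begin{lemma}
\label{lem:generic}
For all $n,m\geq1$, the eigenvalues of $A$ are generically distinct. If $n\geq3$, then generically also $\Omega_{ij}\neq0$ and $\Delta_{ijkl}\neq0$ for all pairwise distinct indices.
\end{lemma}

\begin{theorem}
\label{thm:generic}
Let $n\geq3$ and $m\geq1$. For a generic stable system, $d(G)=3$ if $A$ has at least two conjugate pairs of nonreal eigenvalues, and $d(G)=2$ otherwise.
\end{theorem}

\begin{proof}
Assume the properties in Lemma \ref{lem:generic}. Theorem \ref{thm:three} gives $d(G)\leq3$. The vectors $w_i=\sum_k\Theta_{ik}v_k$ satisfy
$$
\omega(w_i,v_j)=\delta_{ij},\qquad A^\sharp w_i=\lambda_iw_i,\qquad v_j=\sum_k\Omega_{jk}w_k .
$$

\emph{One bank does not suffice.} A bank matrix $F$ commutes with $F^\sharp$, by (F3). If $d=1$, then (\ref{eq:dilation}) shows that $A$ commutes with $A^\sharp$. Each $v_j$ is then a multiple of a single $w_k$. This contradicts $\Omega_{jk}\neq0$ for all $k\neq j$.

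\emph{Two nonreal pairs exclude two banks.} Suppose that Theorem \ref{thm:criterion} holds with $d=2$. Then
\begin{equation}
X_1A=F_1X_1,\qquad X_2A^\sharp=F_2^\sharp X_2,\qquad \omega=\omega_{X_1}+\omega_{X_2}.
\label{eq:two}
\end{equation}
For nonreal $\lambda_j$, let $\bar\jmath$ be the index of $\lambda_j^*$. The vector $X_1v_j$ is supported on the blocks of $F_1$ with spectrum $\{\lambda_j,\lambda_j^*\}$. On those blocks $X_1v_k$ vanishes unless $k\in\{j,\bar\jmath\}$. Thus $\omega_{X_1}(v_k,v_j)=0$ for $k\neq\bar\jmath$, and similarly $\omega_{X_2}(w_j,w_k)=0$ for $k\neq\bar\jmath$. Put $b_j=\omega_{X_1}(v_{\bar\jmath},v_j)$ and $a_j=\omega_{X_2}(w_j,w_{\bar\jmath})$. Evaluating the last equation in (\ref{eq:two}) at $(w_k,v_j)$ gives
\begin{equation}
\delta_{kj}=\Theta_{k\bar\jmath}\,b_j+\Omega_{j\bar k}\,a_k
\qquad(\lambda_j,\lambda_k\text{ nonreal}).
\label{eq:obstruction}
\end{equation}
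Number two conjugate pairs as $\{1,2\}$ and $\{3,4\}$. Since $b_4=-b_3$, the cases $(k,j)=(1,3)$ and $(1,4)$ read
$$
\Theta_{14}b_3+\Omega_{32}a_1=0,\qquad -\Theta_{13}b_3+\Omega_{42}a_1=0 .
$$
The determinant is $\Delta_{1234}\neq0$, so $a_1=b_3=0$. Exchanging the pairs gives $a_3=b_1=0$. Now (\ref{eq:obstruction}) fails for $k=j=1$.

\emph{Otherwise two banks suffice.} It is enough to solve (\ref{eq:two}). Indeed, choose an invertible $Y$ with $H=YAY^{-1}$ a bank matrix. Appending the rows of $Y$ and $\Sigma Y$ to $X_1$, and the blocks $H$ and $\Sigma H\Sigma$ to $F_1$, makes $X_1$ injective without changing $\omega_{X_1}$. The same can be done for $X_2$, using $A^\sharp$. The remaining conditions of Theorem \ref{thm:criterion} are then vacuous.

Let $\mathcal E$ be the real invariant subspace belonging to the nonreal eigenvalues. If $\mathcal E=0$, take $X_2=0$. Otherwise $\mathcal E$ is a plane on which $\omega$ is nonzero, so $\mathcal E=\Ran V$ with $V^\sharp V=I_2$. Define $F_2$ by $AV=VF_2$ and take $X_2=V^\sharp$. In both cases $\mathcal E$ lies in the kernel of the form $\omega-\omega_{X_2}$. The real left eigenvectors of $A$ span the annihilator of $\mathcal E$. Hence this form is a sum of terms $(fx)(gy)-(gx)(fy)$, with $f,g$ real left eigenvectors. For each term, give $X_1$ the two rows $f,g$, and give $F_1$ the diagonal block formed by their eigenvalues. This solves (\ref{eq:two}).
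\end{proof}

Both cases occur on nonempty open sets, since one-port oscillators in series can have any stable spectrum that is closed under conjugation.

\begin{example}
\label{ex:three}
The Hurwitz matrix
$$
A=\begin{bmatrix}-2&0&0&0\\0&-3&0&4\\0&0&-1&0\\0&-4&0&-3\end{bmatrix}
$$
is one of the non-admissible matrices exhibited in \cite{NGP16}. The permutation $X_1x=(q_1,q_2,p_1,p_2)^\top$ transforms it into a bank matrix $F_1$, and $X_1^\sharp X_1=-\J\otimes\J$ is its own inverse. Therefore Theorem \ref{thm:criterion} holds with
$$
X_2=I_4,\quad F_2=-I_4,\qquad X_3=\Sigma(X_1^\sharp)^{-1},\quad F_3=\Sigma F_1\Sigma .
$$
The eigenvectors $v_1,v_2$ for $-3\pm4\imath$ are supported on the momenta, and the other two on the positions. So $\Omega$ and $\Theta$ are block antidiagonal, and $\Omega_{12}=\Theta_{12}=0$. Equation (\ref{eq:obstruction}), whose derivation used only distinct eigenvalues, fails for $k=j=1$. Every system with this drift matrix thus has depth exactly three.
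\end{example}

For poles of higher order we replace each outer bank by $\nu$ banks. The next lemma shows that these banks leave considerable freedom, which will make the middle bank unnecessary.

\begin{lemma}
\label{lem:half}
Let $A$ be Hurwitz with pole index $\nu$, and let $\mathcal K=\Ran\mu_A(A)^{\nu-1}$. Let $\beta$ be a real skew-symmetric form vanishing on $\mathcal K\times\mathcal K$. Then there are matrices $X_1,\ldots,X_\nu$ and banks $F_1,\ldots,F_\nu$, with at most $5n$ oscillators in total, that satisfy condition (ii) of Theorem \ref{thm:criterion} and
$$
\bigcap_{k=1}^\nu\ker X_k=0,\qquad \sum_{k=1}^\nu\omega_{X_k}=\beta .
$$
\end{lemma}

\begin{proof}
Put $\mathcal K_k=\Ran\mu_A(A)^k$ and $r_k=\dim(\mathcal K_{k-1}/\mathcal K_k)$. The operator induced by $A$ on this quotient is annihilated by $\mu_A$. Hence there are a bank matrix $H_k$ with $\lceil r_k/2\rceil$ oscillators and a map $Y_k$ on $\mathcal K_{k-1}$, with kernel $\mathcal K_k$, such that
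$$
Y_kA=H_kY_k\quad\text{on }\mathcal K_{k-1}.
$$
Extend each $Y_k$ linearly to $\R^{2n}$. Append to $Y_\nu$ the rows of a square matrix with kernel $\mathcal K$, and append the block $-I_{2n}$ to $H_\nu$. The displayed identity persists, and $Y_\nu$ is now injective on $\R^{2n}$.

Let $P$ be a projection with kernel $\mathcal K$, and set $b(x,y)=\beta(x,Py)-\frac12\beta(Px,Py)$. Then $b(x,y)=0$ for $y\in\mathcal K$, and
$$
b(x,y)-b(y,x)=\beta(x,y)-\beta(x-Px,y-Py)=\beta(x,y).
$$
As $Y_\nu^\sharp$ is surjective, there is a matrix $Z_\nu$ vanishing on $\mathcal K$ with $2\omega(Y_\nu x,Z_\nu y)=b(x,y)$. Put $Z_k=0$ for $k<\nu$, and define
$$
X_k=\begin{bmatrix}Y_k+Z_k\\ \Sigma(Y_k-Z_k)\end{bmatrix},\qquad F_k=\diag(H_k,\Sigma H_k\Sigma).
$$
By induction $\bigcap_{l\leq k}\ker X_l=\mathcal K_k$. This gives (ii) and the trivial common kernel. Also $\omega_{X_k}=0$ for $k<\nu$, while $\omega_{X_\nu}(x,y)=b(x,y)-b(y,x)$. The number of oscillators is $2n+2\sum_k\lceil r_k/2\rceil\leq4n+\nu\leq5n$.
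\end{proof}

\begin{theorem}
\label{thm:general}
Every stable system with pole index $\nu$ satisfies
$$
\nu\leq d(G)\leq\max\{3,2\nu\},
$$
and has a realization of depth $\max\{3,2\nu\}$ with at most $10n$ oscillators. For every $\nu\geq1$, each of the two bounds is attained by some stable system.
\end{theorem}

\begin{proof}
\emph{Lower bound.} If $\tilde A$ has $d$ layers, then $\mu_{\tilde A}$ annihilates each layer. So $\mu_{\tilde A}(\tilde A)$ is strictly block lower triangular, and
\begin{equation}
\nu(\tilde A)\leq d .
\label{eq:index}
\end{equation}
By (\ref{eq:dilation}), $A$ is similar to a restriction of $\tilde A$, whence $\nu\leq d$. Equality holds for $\nu$ identical detuned cavities in series, which have a nonreal pole of order $\nu$.

\emph{Upper bound.} By Theorem \ref{thm:three} we may assume $\nu\geq2$. Let $\mathcal K$ and $\mathcal K'$ be the ranges of $\mu_A(A)^{\nu-1}$ and $\mu_A(A^\sharp)^{\nu-1}$. Since $2\nu-2\geq\nu$,
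$$
\omega\big(\mu_A(A)^{\nu-1}x,\ \mu_A(A^\sharp)^{\nu-1}y\big)=\omega\big(\mu_A(A)^{2\nu-2}x,\ y\big)=0 .
$$
In particular, $\omega$ restricts to zero on $\mathcal K\cap\mathcal K'$. Choose a basis of $\R^{2n}$ containing bases of both $\mathcal K$ and $\mathcal K'$. Let $\beta'$ agree with $\omega$ on pairs of basis vectors in $\mathcal K$ and vanish on all other pairs, and let $\beta=\omega-\beta'$. Then $\beta$ vanishes on $\mathcal K\times\mathcal K$, and $\beta'$ vanishes on $\mathcal K'\times\mathcal K'$.

Apply Lemma \ref{lem:half} to $(A,\beta)$ to obtain $X_k,F_k$, and to $(A^\sharp,\beta')$ to obtain $X_k',F_k'$, for $1\leq k\leq\nu$. Put
$$
X_{2\nu+1-k}=X_k',\qquad F_{2\nu+1-k}=(F_k')^\sharp .
$$
Condition (i) of Theorem \ref{thm:criterion} holds because $\beta+\beta'=\omega$. Condition (ii) holds for the first $\nu$ banks by the lemma, and is vacuous for the rest. Symmetrically, (iii) holds for the last $\nu$ banks and is vacuous for the rest.

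\emph{Sharpness of the upper bound.} For $\nu=1$, use Example \ref{ex:three}. For $\nu\geq2$, let $n=2\nu$, and let $Q$ be the real Jordan block of size $2\nu$ with eigenvalues $\lambda=-1+\imath$ and $\lambda^*$. Let $A$ act as $Q$ on the positions and as $(Q-I)^\top$ on the momenta. Then $A$ is Hurwitz with pole index $\nu$, and $A^\sharp$ acts as $Q-I$ on the positions. With $\lambda'=\lambda-1$, there are therefore complex vectors $x\neq0$ and $y$, supported on the positions, such that
$$
x=(A-\lambda I)^{\nu-1}y=(A^\sharp-\lambda'I)^{\nu-1}y,\qquad Ax=\lambda x,\qquad A^\sharp x=\lambda'x .
$$
Suppose that (\ref{eq:dilation}) holds with $2\nu-1$ layers. Let $\hat X$ consist of the first $\nu-1$ block rows of $X$, and let $\hat A$ be the corresponding leading submatrix of $\tilde A$. Then $\hat A\hat X=\hat XA$, so $(\hat A-\lambda I)^\nu\hat Xy=0$. By (\ref{eq:index}), the Jordan blocks of $\hat A$ at $\lambda$ have size at most $\nu-1$. Hence $\hat Xx=(\hat A-\lambda I)^{\nu-1}\hat Xy=0$.

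The same argument for $\tilde A^\sharp$ and the last $\nu-1$ block rows gives $X_kx=0$ for $k>\nu$. So $\xi=X_\nu x$ is nonzero, with $F_\nu\xi=\lambda\xi$ and $F_\nu^\sharp\xi=\lambda'\xi$. Some real $2\times2$ block of $F_\nu$ then has both $-1+\imath$ and $-2+\imath$ as eigenvalues, which is impossible.
\end{proof}

\section{The depth of passive networks}
\label{sec:passive}

A network is \emph{passive} if all $S_k$ are orthogonal and all oscillators are empty cavities. It is then described in terms of annihilation operators alone. In the variable $z=(s-1)/(s+1)$ its transfer function is
$$
U_d\Lambda_d(z)U_{d-1}\cdots U_1\Lambda_1(z)U_0,
$$
where the $U_k$ are unitary. The $\Lambda_k$ are diagonal, with entries equal to $1$ or to a factor $b_a(z)=(z-a)/(1-a^*z)$ with $|a|<1$.

The transfer function of a stable completely passive system with one field and $n$ degrees of freedom is, up to a constant phase, a Blaschke product $\Phi=b_{a_1}\cdots b_{a_n}$ \cite{Nurd10b}. A passive network realizes $\Phi$ exactly when its first column is $\Phi e_1$, because unitarity on the circle then forces block diagonal form. Let $d_{\rm p}(\Phi)$ be the least depth of such a network. The numbers of fields and cavities are unrestricted.

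\begin{theorem}
\label{thm:passive}
Let $\Phi$ be a Blaschke product of degree $n\geq2$.
\begin{description}
\item[(a)] $\pi^{-2}\ln n<d_{\rm p}(\Phi)\leq n$.
\item[(b)] If all zeros of $\Phi$ lie in a sufficiently small neighborhood of the origin, depending on $n$, then $d_{\rm p}(\Phi)=n$.
\item[(c)] If $\Phi=(z^n-\epsilon)/(1-\epsilon z^n)$ with $\epsilon=1/(2n)$, then $d_{\rm p}(\Phi)\leq K_0\ln n$ for an absolute constant $K_0$.
\end{description}
\end{theorem}

\begin{proof}[Proof of (a)]
The cascade gives the upper bound. For the lower bound we adapt the ordered search argument of \cite{HNS02}. Let $\zeta_1,\ldots,\zeta_{2n}$ be the points of the unit circle where $\Phi=\pm1$, in circular order. The signs alternate. Let $c_k(z)$ be the first column of $U_k\Lambda_k\cdots\Lambda_1U_0$, which is a unit vector on the circle. Put $H_{ij}=1/|i-j|$ for $i\neq j$, $H_{ii}=0$, and
$$
W_k=\frac1{2n}\sum_{i,j=1}^{2n}H_{ij}\,c_k(\zeta_i)^\dagger c_k(\zeta_j).
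$$
As $c_0$ is constant and $c_d=\Phi e_1$,
$$
W_0-W_d=\frac1n\sum_{i-j\ {\rm odd}}H_{ij}=4\sum_{l=1}^n\frac1{2l-1}-2\geq2\sum_{l=1}^n\frac1l>2\ln n .
$$

Let $P_l$ project onto the coordinates with index greater than $l$. The commutator $HP_l-P_lH$ is block antidiagonal. Up to sign and ordering, its blocks are sections of the Hilbert matrix $[1/(i+j-1)]$, so its norm is at most $\pi$. For $Z=\diag(b_a(\zeta_1),\ldots,b_a(\zeta_{2n}))$ we have
$$
Z=b_a(\zeta_1)I+\sum_{l=1}^{2n-1}\big(b_a(\zeta_{l+1})-b_a(\zeta_l)\big)P_l .
$$
The absolute values of these increments sum to at most $2\pi$, since $b_a$ traverses the circle once. Hence $\|Z^\dagger HZ-H\|=\|HZ-ZH\|\leq2\pi^2$.

For each field, let $\xi\in\mathbb C^{2n}$ list the values of that component of $c_{k-1}$ at the points $\zeta_i$. The $k$th bank leaves $\xi$ unchanged or multiplies it by such a matrix $Z$, and $U_k$ preserves inner products. The squared norms of the vectors $\xi$ sum to $2n$. Thus $|W_k-W_{k-1}|\leq2\pi^2$, and the bound follows.
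\end{proof}

For the other two parts we describe passive networks by Gram matrices, in the manner of \cite{BSS03}. Identify a polynomial $u$ of degree at most $n$ with its column of coefficients, and put $[u]=uu^\dagger$ and $u^R(z)=z^nu(1/z^*)^*$. Then $\Phi=\chi^R/\chi$, where $\chi=\prod_j(1-a_j^*z)$. We write $\rho\to\rho'$, and call this a \emph{step}, if
\begin{equation}
\rho=\rho_0+\sum_j[(1-\alpha_j^*z)u_j],\qquad \rho'=\rho_0+\sum_j[(z-\alpha_j)u_j]
\label{eq:step}
\end{equation}
for some $\rho_0\succeq0$ and finitely many pairs $(\alpha_j,u_j)$ with $|\alpha_j|<1$ and $\deg u_j<n$. Expansion gives
\begin{equation}
\rho'-\rho=\sum_j(1-|\alpha_j|^2)\big([zu_j]-[u_j]\big),
\label{eq:increment}
\end{equation}
so steps preserve the trace.

\begin{lemma}
\label{lem:steps}
The depth $d_{\rm p}(\Phi)$ is the least number of steps from $[\chi]$ to $[\chi^R]$.
\end{lemma}

\begin{proof}
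Consider a passive realization. The vector $\chi c_k$ is analytic on the closed disc. On the circle it equals $\chi^RT^\dagger e_1$, where $T$ is the remaining part of the network, which is also analytic. Its Fourier coefficients above $n$ therefore vanish, and its components are polynomials of degree at most $n$.

Let $\rho_k$ be the sum of $[v]$ over these components $v$. Static unitary matrices do not change this sum. If a component $v$ enters a cavity $b_\alpha$, then $v$ and $b_\alpha v$ are both polynomials of degree at most $n$. So $v=(1-\alpha^*z)u$ and $b_\alpha v=(z-\alpha)u$, with $\deg u<n$. Hence $\rho_{k-1}\to\rho_k$.

Conversely, two vectors of polynomials with the same sum $\sum[v]$ differ by a constant unitary matrix, after padding with zeros. Write the remainder $\rho_0$ in (\ref{eq:step}) as a sum of terms $[v]$. The step is then implemented by a unitary matrix followed by one bank. After the last step, another unitary matrix brings the vector to $\chi^Re_1$.
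\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:passive}(b)]
If the claim fails, there are denominators $\chi$ tending to $1$ that admit chains of $n-1$ steps. Encode each step by its remainder $\rho_0$ and a positive measure on the compact set $\{(\alpha,u):|\alpha|\leq1,\ \|u\|=1,\ \deg u<n\}$. The traces are bounded, and $\|(1-\alpha^*z)u\|$ is bounded away from zero on this set. So the remainders and the masses of the measures are bounded.

Along a subsequence we obtain a chain of length $n-1$ from $[1]$ to $[z^n]$ that satisfies (\ref{eq:step}) with integrals in place of sums. Suppose that, in one of its links, the diagonal of $\rho$ vanishes beyond index $k$. The same is then true of $\rho_0$, and $\deg u\leq k$ almost everywhere. Hence the diagonal of $\rho'$ vanishes beyond index $k+1$. It follows that $[z^n]$ cannot be reached in $n-1$ links.
\end{proof}

Part (c) is proved in Appendix \ref{app:log}.

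\begin{example}
Take $n$ one-port cavities in series, with poles $-1+\imath\eta j$ for $j=1,\ldots,n$, where $\eta>0$ is sufficiently small. By Theorem \ref{thm:passive}(b), no passive network of depth less than $n$ has this transfer function, however many cavities and spare fields it uses. The poles are simple, so Theorem \ref{thm:three} realizes it with three banks. The drift matrix is similar to that of the same $n$ cavities placed side by side. Thus all three banks can consist of empty cavities, with the squeezing confined to the static networks.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

When spare fields and ideal static squeezing are available, the number of successive oscillators needed for a stable transfer function is governed by the orders of its poles rather than by their number. Three banks suffice for simple poles, the generic minimum has been found for $n\geq3$, and sharp bounds have been given for all pole orders. For passive networks realizing a system with one field, the best case has order $\log n$ and the worst case is $n$.

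We have not bounded the amount of squeezing in the static networks, nor studied the effect of losses. A natural next problem is to find the least depth under a given limit on squeezing, for which Theorems \ref{thm:three} and \ref{thm:passive} describe the two extremes.

\appendix

\section{Proof of Lemma \ref{lem:generic}}
\label{app:generic}

The conditions do not depend on the scaling or ordering of the eigenvectors. They are open, since simple eigenvalues and their eigenvectors vary continuously. It remains to prove density.

Let $(A,C)\in\mathcal S_{n,m}$, and let $(A',C')$ be any nearby real pair. The Lyapunov equation
$$
\omega'(A'x,y)+\omega'(x,A'y)=-\omega(C'x,C'y)
$$
has a unique solution $\omega'$, which is skew-symmetric and close to $\omega$. Symplectic Gram--Schmidt orthogonalization of the standard basis gives $\omega'=\omega_T$ with $T$ close to $I$. Then $(TA'T^{-1},C'T^{-1})$ belongs to $\mathcal S_{n,m}$ and is close to $(A,C)$. This similarity changes neither the eigenvalues nor the images of the eigenvectors under the output matrix.

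We may therefore first make the eigenvalues distinct, which proves the first assertion. Keeping them fixed, we may then perturb the vectors $c_i=Cv_i\in\mathbb C^{2m}$ freely, subject only to conjugate symmetry. By (\ref{eq:pr}),
$$
\Omega_{ij}=-\frac{\omega(c_i,c_j)}{\lambda_i+\lambda_j}.
$$
So $\Omega_{ij}$ and $\Delta_{ijkl}$ are rational functions of $(c_1,\ldots,c_{2n})$. The conjugate symmetric tuples are a real form of the space of all complex tuples, and a nonzero polynomial cannot vanish on an open subset of a real form. It thus suffices to show that each function is nonzero at some complex tuple. For $\Omega_{ij}$ this is clear.

For $\Delta_{ijkl}$, let $n$ of the vectors equal $e_1$ and the other $n$ equal $e_2$, with $c_i=c_j=c_l=e_1$ and $c_k=e_2$. This is possible because $n\geq3$. After reordering,
$$
\Omega=\begin{bmatrix}0&-Q\\Q^\top&0\end{bmatrix},\qquad Q_{ab}=\frac1{\lambda_a+\lambda_b},
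$$
where $a$ and $b$ range over the two groups. Every minor of the Cauchy matrix $Q$ is nonzero. Hence $\Omega$ is invertible, and all entries of $Q$ and $Q^{-1}$ are nonzero. Since $\Omega_{lj}=0$, we obtain $\Delta_{ijkl}=\Theta_{ik}\Omega_{kj}\neq0$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:passive}(c)}
\label{app:log}

All implied constants in this appendix are absolute. Let $\chi=1-\epsilon z^n$ and $\kappa=1-\epsilon^2$. For a real sequence $f=(f_k)_{k=-1}^n$ define
$$
\rho(f)=[\chi]+\sum_{k=0}^{n-1}f_k\big([z^{k+1}]-[z^k]\big).
$$
The auxiliary entries $f_{-1}$ and $f_n$ do not affect $\rho(f)$. The constant sequences $0$ and $\kappa$ give $[\chi]$ and $[\chi^R]$. Diagonal matrices below are indexed by $0\leq k\leq n$. Put
$$
x_k=\ln\frac{k+1}{n-k}\quad(0\leq k<n),\qquad x_n=-x_{-1}=\ln(2n),\qquad h_k=x_k-x_{k-1}.
$$
Then $h_0=h_n=\ln2$, and $h_k=\ln(1+\frac1k)+\ln(1+\frac1{n-k})$ for $0<k<n$. In particular,
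$$
1/n\leq h_k<2,\qquad h_k\asymp e^{|x_k|}/n\qquad(0\leq k\leq n).
$$
Call a positive sequence $g$ \emph{slow} if $|\ln g_k-\ln g_{k-1}|\leq2h_k$ for $0\leq k\leq n$.

\begin{lemma}
\label{lem:slow}
There is an absolute constant $K\geq1$ with the following property. If $g$ is slow and $K\diag(g_kh_k)\preceq\rho(f)$, then $\rho(f)\to\rho(f+g)$.
\end{lemma}

\begin{proof}
Let $\phi(x)=\cos(\pi x/2)$ on $[-1,1]$ and $\phi=0$ elsewhere, so that $\sum_{j\in\mathbb Z}\phi(x-j)^2=1$. For $j\in\mathbb Z$ put
$$
y_{j,k}=\sqrt{g_k}\,\phi(x_k-j)\quad(0\leq k<n),\qquad y_{j,-1}=y_{j,n}=0,
$$
and $r_j=1-\min\{1,e^{|j|}/n\}$. In (\ref{eq:step}) use the pairs
$$
\alpha=r_j\zeta^*,\qquad u=\frac{\sum_ky_{j,k}(\zeta z)^k}{\sqrt{(n+1)(1-r_j^2)}},\qquad \zeta^{n+1}=1 .
$$
Only finitely many of these polynomials are nonzero. Summation over $\zeta$ removes all off-diagonal entries. So the increment (\ref{eq:increment}) is $\rho(f+g)-\rho(f)$, and
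$$
\sum[(1-\alpha^*z)u]=\diag(E_k),\qquad E_k=\sum_j\frac{(y_{j,k}-r_jy_{j,k-1})^2}{1-r_j^2}.
$$
It remains to show $E_k=O(g_kh_k)$, for then the remainder $\rho_0$ is positive semidefinite.

Only indices with $|j-x_k|<3$ contribute to $E_k$, and for these $1-r_j^2\asymp1-r_j\asymp h_k$. Since $g$ is slow and $\phi$ is Lipschitz,
$$
|y_{j,k-1}|=O(\sqrt{g_k}),\qquad |y_{j,k}-y_{j,k-1}|=O(\sqrt{g_k}\,h_k).
$$
The second bound also holds for $k=0$ and $k=n$, where $h_k=\ln2$. Each numerator is therefore $O(g_kh_k^2)$, as required.
\end{proof}

Let $\sigma(x)=1/(1+e^{-x})$, and define $f^t_k=\kappa\sigma(t-x_k)$ for $t\in\R$. Then
$$
\rho(f^t)-\diag(f^t_{k-1}-f^t_k)=[\chi]-f^t_{-1}[1]+f^t_n[z^n].
$$
The right side is supported on the indices $0$ and $n$. With $a=\sigma(t+\ln(2n))$ and $b=\sigma(t-\ln(2n))$, its nonzero block is
$$
\begin{bmatrix}1-\kappa a&-\epsilon\\-\epsilon&\epsilon^2+\kappa b\end{bmatrix}.
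$$
The diagonal is positive, and the determinant is $\kappa\big(b(1-a)-\epsilon^2a(1-b)\big)=0$. So this block is positive semidefinite. Both $\ln\sigma$ and $\ln\sigma'$ are $1$-Lipschitz, and $h_k<2$. Hence, for an absolute constant $c>0$,
\begin{equation}
\rho(f^t)\succeq c\,\diag\big(\sigma'(t-x_k)h_k\big).
\label{eq:margin}
\end{equation}
We now construct a chain from $[\chi]$ to $[\chi^R]$ in four stages.

\emph{Stage 1: one step to a positive definite matrix.} Let $r=\epsilon^{1/n}$, $w=1-r^2$ and $\theta=1/(10n^3)$. Note that $w\geq1-e^{-2/n}\geq1/n$. For $\zeta^n=1$ we have $\chi=(1-r\zeta z)\sum_{k<n}(r\zeta z)^k$. Use (\ref{eq:step}) with $\rho_0=(1-\theta)[\chi]$ and the $n$ pairs
$$
\alpha=r\zeta^*,\qquad u=\sqrt{\theta/n}\,\sum_{k<n}(r\zeta z)^k .
$$
This gives $[\chi]\to\rho(\ell)$, where $\ell_k=\theta wr^{2k}$ for $0\leq k<n$ and $\ell_{-1}=\ell_n=0$.

The matrix $\rho(\ell)$ is the direct sum of the scalars $\theta w^2r^{2k-2}$, for $0<k<n$, and a $2\times2$ block. That block has positive trace at most $3$ and determinant $\theta(1-\theta)w^2r^{2n-2}$. Consequently
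$$
\rho(\ell)\succeq\tfrac16\theta w^2\epsilon^2I\succeq(240n^7)^{-1}I .
$$

\emph{Stage 2: from $\ell$ to $f^{t_0}$, where $t_0=-\ln(2n)$.} We have $f^{t_0}_k\geq\kappa/(1+4n^2)\geq1/(5n^2)$, so $0\leq\ell_k\leq f^{t_0}_k/(2n)$. Thus $g=f^{t_0}-\ell$ satisfies $-1/n\leq\ln g_k-\ln f^{t_0}_k\leq0$. Since $h_k\geq1/n$, the sequence $g$ is slow. Also $g_kh_k\leq2$, so Lemma \ref{lem:slow} gives one step to $\rho(\ell+\eta_0g)$, with $\eta_0=(480Kn^7)^{-1}$.

Because $t_0-x_k\leq0$, we have $\sigma'(t_0-x_k)\geq g_k/2$. For $0\leq\eta\leq1$, inequality (\ref{eq:margin}) then yields
$$
\rho(\ell+\eta g)=(1-\eta)\rho(\ell)+\eta\rho(f^{t_0})\succeq\tfrac12c\eta\,\diag(g_kh_k).
$$
By Lemma \ref{lem:slow}, one step takes $\eta$ to $\min\{1,(1+c/(2K))\eta\}$. We reach $\eta=1$ in $O(\log n)$ steps.

\emph{Stage 3: from $f^{t_0}$ to $f^0$.} For $0<\tau\leq1$, the sequence
$$
f^{t+\tau}_k-f^t_k=\kappa\int_0^\tau\sigma'(t+s-x_k)\,ds
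$$
is slow and is at most $3\tau\sigma'(t-x_k)$. By (\ref{eq:margin}) and Lemma \ref{lem:slow}, $\rho(f^t)\to\rho(f^{t+\tau})$ whenever also $\tau\leq c/(3K)$. We reach $t=0$ in $O(\log n)$ further steps.

\emph{Stage 4: reflection.} Let $\rho^R$ be obtained from $\rho$ by conjugating and reversing both indices, so that $[u]^R=[u^R]$. Reversal exchanges the factors $z-\alpha$ and $1-\alpha^*z$. Hence $\rho\to\rho'$ implies $(\rho')^R\to\rho^R$.

We have $\rho(f)^R=\rho(\hat f)$, where $\hat f_k=\kappa-f_{n-1-k}$. Since $x_{n-1-k}=-x_k$ and $\sigma(x)+\sigma(-x)=1$, the matrix $\rho(f^0)$ is fixed by reversal. Reversing Stages 1 to 3 therefore gives a chain from $\rho(f^0)$ to $[\chi^R]$. The complete chain has $O(\log n)$ steps, and Lemma \ref{lem:steps} finishes the proof. \hfill$\Box$

\end{document}
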